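# A SHORT PROOF OF THE LEURGANS–ROSS–ABEL DECOMPOSITION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a real three-way array be a sum of $F$ rank-1 arrays whose vectors are linearly independent in each of two ways and pairwise noncollinear in the third. Then no other sum of at most $F$ rank-1 arrays equals it, and the vectors of the first way can be read from one eigenproblem. We deduce both conclusions from a single cancellation in the matrix equation $\theta M=N$, where $M$ and $N$ are suitable combinations of slabs. The rank-1 terms turn out to be the components of the array in the eigenspaces of $\theta$, so all three ways are identified at once. The proof needs no formula for the generalized inverse of a product, no second eigenproblem, and no solving for the remaining factors.

**Key words.** array rank, multiway arrays, PARAFAC, uniqueness

**AMS subject classifications.** 15A23, 15A69

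## 1. Introduction.

This paper gives a short proof of the main theorem of Leurgans, Ross, and Abel [9]. The theorem concerns sums of $F$ rank-1 arrays whose vectors are linearly independent in two ways and pairwise noncollinear in the third. It has a constructive half, Theorem 4.1 of [9], which characterizes the vectors of the first way as eigenvectors. It also has a uniqueness half, stated in the abstract of [9]. We prove both, and in the second we allow any competing decomposition with at most $F$ terms.

Section 2 contains the one matrix identity on which the argument rests. Section 3 sets out the model and its conditions, and §4 states and proves the theorem. Section 5 extracts a formula for the terms, and §6 treats arrays with more than three ways. Section 7 credits earlier work and compares the proofs.

The usual eigenvector proofs identify the vectors of one way, then those of the other ways, and then reconcile orderings and scale factors. We never separate a rank-1 term into its three vectors. Instead we find one linear operator on arrays for which every term of every shortest decomposition is an eigenvector. Uniqueness then follows because a vector splits into eigenvectors with distinct eigenvalues in at most one way.

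## 2. Pairs of matrices.

All matrices and arrays are real. We take three elementary facts for granted.

- The Moore–Penrose inverse $M^+$ satisfies $MM^+M=M$.
- A sum $\sum_{f=1}^n s_fa_fb_f^T$ has rank at most $n$. Equality holds exactly when the $a_f$ are linearly independent, the $b_f$ are linearly independent, and no $s_f$ is zero.
- The eigenspaces of a linear operator form a direct sum.

**PROPOSITION 2.1.** *Let $M=\sum_f s_fa_fb_f^T$ and $N=\sum_f t_fa_fb_f^T$, where the $b_f$ are linearly independent and no $s_f$ is zero. A square matrix $\theta$ satisfies $\theta M=N$ if and only if $\theta a_f=(t_f/s_f)\,a_f$ for every $f$.*

*Proof.* We have
$$\theta M-N=\sum_f\,(s_f\,\theta a_f-t_f\,a_f)\,b_f^T .$$
Since the $b_f$ are independent, this vanishes exactly when every vector in parentheses does. □

## 3. The trilinear model.

A *rank-1 array* is an outer product $\alpha\times\beta\times\gamma$ of three nonzero vectors. The three lines of entries through any nonzero entry are nonzero multiples of $\alpha$, $\beta$, and $\gamma$. Thus a rank-1 array determines its vectors up to scale.

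Let $\mu$ be an $I$-by-$J$-by-$K$ array that is a sum of rank-1 arrays,
$$\mu=\sum_{f=1}^F T_f,\qquad T_f=\alpha_f\times\beta_f\times\gamma_f. \tag{1}$$
The identifiability conditions of [9] are as follows.

(IC1) $\alpha_1,\dots,\alpha_F$ are linearly independent.

(IC2) $\beta_1,\dots,\beta_F$ are linearly independent.

(IC3) No two of $\gamma_1,\dots,\gamma_F$ are collinear.

The *slabs* of $\mu$ are the matrices $\mu_k=\mu[\,,\,,k]$. For a $K$-vector $w$, put
$$\mu(w)=\sum_{k=1}^K w[k]\,\mu_k=\sum_{f=1}^F (w^T\gamma_f)\,\alpha_f\beta_f^T. \tag{2}$$
Fix a $K$-vector $u$ with $u^T\gamma_f\ne0$ for every $f$. Lemma 4.2 below shows that one always exists. Define
$$M=\mu(u),\qquad \theta(w)=\mu(w)M^+,\qquad \lambda_f(w)=\frac{w^T\gamma_f}{u^T\gamma_f}.$$

The parameterization convention PC3 of [9] guarantees that $u=\mathbf 1_K$ is a permitted choice. With that choice, $M$ is the matrix $\mu_+$ of [9], $\theta(w)$ is the same matrix as there, and the $\lambda_f(w)$ are the diagonal elements of $D(w)D_+^{-1}$. We need no parameterization conventions.

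An $I$-by-$I$ matrix $\theta$ acts linearly on arrays by multiplying every slab on the left. In particular,
$$\theta(\alpha\times\beta\times\gamma)=(\theta\alpha)\times\beta\times\gamma. \tag{3}$$

## 4. The decomposition theorem.

Parts 1 and 2 below contain Theorem 4.1 of [9], whose "nontrivial" eigenvectors are those with nonzero eigenvalue. Part 3 is the uniqueness statement.

**THEOREM 4.1.** *Assume* (1), IC1, *and* IC2, *and let $u$ be as in §3.*

1. *For every $w$ and every $f$, $\ \theta(w)\alpha_f=\lambda_f(w)\alpha_f$.*
2. *If* IC3 *holds, there is a $w$ for which the $\lambda_f(w)$ are distinct and nonzero. For any such $w$, the eigenvectors of $\theta(w)$ with nonzero eigenvalue are exactly the nonzero multiples of $\alpha_1,\dots,\alpha_F$.*
3. *If* IC3 *holds and $\mu$ is a sum of $G\le F$ rank-1 arrays, then $G=F$ and these arrays are $T_1,\dots,T_F$ in some order.*

*Proof.* Write $\theta=\theta(w)$ and $\lambda_f=\lambda_f(w)$.

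*Part 1.* By IC1, some matrix $\theta_0$ sends each $\alpha_f$ to $\lambda_f\alpha_f$. Proposition 2.1, which applies by IC2, gives $\mu(w)=\theta_0M$. Hence
$$\theta M=\theta_0MM^+M=\theta_0M=\mu(w), \tag{4}$$
and Proposition 2.1 now gives $\theta\alpha_f=\lambda_f\alpha_f$.

*Part 2.* By IC3, the nonzero vectors $c_f=\gamma_f/(u^T\gamma_f)$ are distinct. Lemma 4.2 gives a $w$ orthogonal to none of the $c_f$ and none of the differences $c_f-c_h$, $f\ne h$. The numbers $\lambda_f=w^Tc_f$ are then distinct and nonzero. An eigenvector with nonzero eigenvalue lies in the column space of $\theta=\mu(w)M^+$, hence in the span of the $\alpha_f$. On that span $\theta$ is diagonal in the basis $\alpha_1,\dots,\alpha_F$, with distinct diagonal elements. So the eigenvector is a multiple of one $\alpha_f$. The converse is part 1.

*Part 3.* Take $w$ as in part 2, and let $\mu=\sum_{g=1}^G T'_g$ with $T'_g=\alpha'_g\times\beta'_g\times\gamma'_g$. Formula (2) holds for this decomposition too. Since $M$ has rank $F$ and equals $\sum_{g=1}^G (u^T\gamma'_g)\,\alpha'_g\beta_g'^{\,T}$, we have $G=F$, the $\beta'_g$ are independent, and no $u^T\gamma'_g$ is zero. So Proposition 2.1 applies to the second decomposition, and (4) gives $\theta\alpha'_g=\lambda'_g\alpha'_g$ for some numbers $\lambda'_g$. By (3),
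$$\theta T_f=\lambda_fT_f,\qquad \theta T'_g=\lambda'_gT'_g .$$
Comparing the components of $\sum_f T_f=\sum_g T'_g$ in the eigenspace for $\lambda_f$, we get
$$T_f=\sum_{g:\ \lambda'_g=\lambda_f}T'_g,\qquad f=1,\dots,F .$$
These $F$ sums are nonempty because $T_f\ne0$, and they run over disjoint subsets of $\{1,\dots,F\}$. Each therefore has exactly one term, and every $T'_g$ occurs. □

**LEMMA 4.2.** *Given finitely many nonzero $K$-vectors, some $K$-vector is orthogonal to none of them.*

*Proof.* Take $w=(1,t,\dots,t^{K-1})^T$. For each given vector $c$, the product $w^Tc$ is a nonzero polynomial in $t$. Choose $t$ to be a root of none of these polynomials. □

The weights that fail in part 2 lie in finitely many hyperplanes, so almost every $w$ succeeds. Lemma 4.2 of [9] says also that the eigenvalues are positive for almost every $w$. That cannot hold as stated, because replacing $w$ by $-w$ reverses their signs, but positivity is not needed. If it is wanted, adding a large multiple of $u$ to $w$ supplies it.

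The theorem is also described in [9] in terms of the common eigenvectors of the matrices $\theta_k=\mu_kM^+$. That form follows at once.

**COROLLARY 4.3.** *Assume* (1) *and* IC1–IC3. *A common eigenvector $v$ of $\theta_1,\dots,\theta_K$ is either a multiple of some $\alpha_f$ or is annihilated by every $\theta_k$.*

*Proof.* If some $\theta_kv\neq0$, then $v$ lies in the column space of $\mu_k$, hence in the span of the $\alpha_f$. It is also an eigenvector of $\theta(w)=\sum_k w[k]\theta_k$. For $w$ as in part 2, this matrix is diagonal on that span with distinct diagonal elements. □

## 5. Computing the terms.

Suppose that $\mu$ satisfies (1) and IC1–IC3 exactly. The proof gives the following procedure, which uses only $\mu$.

1. Choose $u$ so that $M=\mu(u)$ has the largest possible rank. That rank is $F$.
2. Choose $w$ so that $\theta=\mu(w)M^+$ has $F$ distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_F$.
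3. Compute
$$T_f=\Bigg(\prod_{h\ne f}\frac{\theta-\lambda_h I_I}{\lambda_f-\lambda_h}\Bigg)\mu,\qquad f=1,\dots,F, \tag{5}$$
where $I_I$ is the identity matrix of order $I$.

By (2), $\mu(u)$ has rank $F$ exactly when no $u^T\gamma_f$ is zero, which justifies step 1. The nonzero eigenvalues of $\theta$ belong to its restriction to the span of the $\alpha_f$. So step 2 selects exactly the weights of part 2 of the theorem. Finally, the product in (5) fixes $T_f$ and annihilates every other term. The three vectors of each term can then be read off as in §3.

Formula (5) is an exact identity. We make no claim about its behavior on noisy data.

## 6. Arrays with more ways.

Since the theorem identifies whole terms, its extension to $d\ge3$ ways is only a relabeling of entries.

**COROLLARY 6.1.** *Let $\mu=\sum_{f=1}^F\alpha_f\times\beta_f\times\gamma_f^{(3)}\times\dots\times\gamma_f^{(d)}$, with all vectors nonzero. Assume* IC1 *and* IC2. *Assume also that for each pair $f\ne h$ there is an $n$ such that $\gamma_f^{(n)}$ and $\gamma_h^{(n)}$ are not collinear. Then this is, up to order, the only decomposition of $\mu$ into at most $F$ rank-1 arrays.*

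*Proof.* Merge ways $3,\dots,d$ into one. A nonzero outer product determines its vectors up to scale, so the merged vectors satisfy IC3. Any competing decomposition becomes a three-way decomposition with the same number of terms, and part 3 of Theorem 4.1 applies. □

## 7. Discussion.

The results proved here are known, and the contribution is the proof. Uniqueness goes back to Jennrich and Harshman [5], [6]. It is also a special case of Kruskal's theorem [8], whose later proofs include [12], [10], and [1]. Those arguments are longer because they prove more.

The eigenproblem and the choice of weights off finitely many hyperplanes are taken from [9]. There, $\theta(w)$ is evaluated with a product formula for $(ADB^T)^+$, and the second and third ways are recovered by further formulas. Competitors that are not assumed to satisfy IC1–IC3 are covered by citing Kruskal. Here $\theta(w)$ is never evaluated. We check only that it solves the linear equation (4), which makes no reference to a decomposition and so applies to a competitor as well. The textbook treatment [11, §3.3] solves two eigenproblems, pairs their eigenvectors, and solves a linear system for the third way. All of this is replaced here by one comparison of eigenspace components.

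The closest earlier proof is that of Rhodes [12, Lemma 1 and Corollary 2], whose lemma also allows collinear $\gamma_f$. The rank count that opens our part 3 appears there, as does the observation that both decompositions diagonalize the same matrices. Rhodes then changes bases and describes simultaneous eigenspaces for the first way. He repeats this with transposes for the second way, aligns the two permutations, compares eigenvalues for the third way, and reconciles the scale factors. Letting $\theta$ act on the array itself makes these steps unnecessary.

Two other ingredients have precedents. Obtaining eigenvectors from a linear equation between two matrices with common factors is the device behind ESPRIT [13]. Splitting an array along eigenspaces is used computationally by Evert, Vandecappelle, and De Lathauwer [4]. Similarly, Canino, Flavi, and Jelisiejew [2] use idempotents acting on a tensor to show that its direct sum decompositions arise by grouping the terms of a finest one.

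There is also a short route to uniqueness that avoids eigenvectors; see Jiang and Sidiropoulos [7] and Domanov and De Lathauwer [3, §5.1]. One shows that the matrices $\beta_f\gamma_f^T$ are independent and that a competitor's matrices span the same space. One then classifies the rank-1 matrices in that space and solves for the first way. For part 3 in isolation, that argument is about as short as ours, and we do not claim to improve on it. It does not yield parts 1 and 2, however, so a proof of the whole theorem by that route needs a second, separate argument. In §4, all three parts come from Proposition 2.1 and the single equation (4). It is for the whole theorem that we offer this proof as simpler than the earlier ones known to us.
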